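\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\abstractname}{Summary}

\title{The Input Cost of an Unknown Variation Radius\\ in Adaptive Control of Strict-feedback Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive control can regulate a strict-feedback system whose parameters vary arbitrarily fast in a ball of unknown center and unknown radius. This article determines what each of these two unknowns costs in input effort. We consider systems of order $n\ge2$ with exactly measured state and a fixed initial condition. The regressors satisfy a weighted growth condition, and one parameter acts on the first equation alone, through a regressor of at least linear growth. Let $\delta$ bound the center and the radius. If the radius is known, a peak input of order $\delta^n$ is attainable and optimal, so the center costs only a constant factor. If the radius is unknown, a nondecreasing peak bound $M(\delta)$ is attainable, up to a constant factor, if and only if
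\[
\int_1^\infty\big(\delta/M(\delta)\big)^{1/(n-1)}\,d\delta<\infty .
\]
Thus $\delta^n(\log\delta)^{n-1+\epsilon}$ is attainable for every $\epsilon>0$, while $\delta^n(\log\delta)^{n-1}$ is not. The peak bounds are achieved by Zeno-free event-triggered controllers with a fixed threshold, and the converse holds for every causal controller. With continuous transmission, the criterion extends to the $\mathcal L_p$ norm of the input, with $n-1$ replaced by $n-1-1/p>0$. Without the growth condition, the cost of the unknown radius can exceed any prescribed nondecreasing function of $\delta$.
\end{abstract}

\section{Introduction}
Classical adaptive backstepping \cite{KKK} deals with constant parameters. The \textit{congelation of variables} method of Chen and Astolfi \cite{CA} admits parameters $\theta(t)$ that vary arbitrarily fast. It splits $\theta(t)$ into an unknown constant $\ell_\theta$, which is estimated, and a remainder of known radius $\delta_\theta$, which is dominated. Tan, Wu and Liu \cite{TWL} dispensed with the knowledge of $\delta_\theta$ by adding a second level of estimation, and combined the design with the fixed-threshold trigger of \cite{Xing}. Deadzone-adapted disturbance suppression \cite{DADS,DADS2} also works without parameter bounds, and gives practical output regulation in the presence of disturbances. These results show that regulation requires neither the center nor the radius. They do not say how much larger the input must be when either one is missing.

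The cost of uncertainty has been studied mainly for constant parameters. French \cite{French} compared the quadratic costs of particular robust and adaptive backstepping designs. Carruth et al.\ \cite{CEFR} studied optimal control of a scalar stochastic system with an unknown coefficient. Chen and Hazan \cite{CH} showed that the cost of controlling an unknown discrete-time linear system can be exponential in the dimension. Recently, Ho \cite{Ho} obtained an exact minimax peak value for a scalar system with large parametric uncertainty. Outside control, adapting to an unknown class is known to cost a logarithmic factor in pointwise estimation \cite{Lepskii}, and adversaries that escalate an unannounced bound occur in online learning \cite{CB}. We know of no earlier result that determines the cost of an unknown variation radius for strict-feedback systems.

Three questions therefore arise from the two-level estimation in \cite{TWL}: i) can one controller match, for all radii at once, the input effort of controllers that are told the radius; ii) if it cannot, which effort bounds are attainable; and iii) does the unknown center carry the same cost?

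The answers come from the following mechanism. Suppose that the parameter doubles to the level $\delta$ and that the input is limited to $M(\delta)$. Restoring control of $x_1$ requires a change of order $\delta$ in $x_2$, which takes a time of order $(\delta/M(\delta))^{1/(n-1)}$. Meanwhile $\log x_1$ grows by about $\delta$ times that duration. The parameter can then double again before the loss is recovered, so the losses must be summable over all levels. Our contributions make this precise for $n\ge2$:
\begin{itemize}
\item For an unknown radius, an integral test characterizes the attainable bounds on the peak input, and on its $\mathcal L_p$ norm when $n-1-1/p>0$ (Corollary~\ref{cor}). Sufficiency needs a growth condition (Assumption~\ref{A3}). Necessity needs a destabilizing parameter acting on the first equation alone (Assumption~\ref{A4}), and it holds even if the controller knows the center and measures $\theta(t)$.
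\item For a known radius and an unknown center, under the same assumptions, the order of the input is the same as for a known constant parameter in the worst direction. With $q$ parameters, at most $q$ updates of the estimate are made (Theorems~\ref{T1} and~\ref{T3}).
\item Without the growth condition there is no universal bound on the cost of the unknown radius, already for $n=2$ (Proposition~\ref{P1}).
\end{itemize}
The design borrows dynamic scaling from high-gain control \cite{Praly}, its last step from funnel control \cite{IRS}, and gain switching at prescribed error levels from \cite{MD}. The update for a known radius follows the ideas of regulation-triggered identification \cite{KK} and of selecting models consistent with the data \cite{HLDY}. What achieves the optimal bounds is a short burst of bandwidth after each update, whose length is matched to the converse.

Section~\ref{S2} states the problem and Section~\ref{S3} constructs the controllers. Section~\ref{S4} proves the upper and lower bounds. Section~\ref{S5} gives two examples, and Section~\ref{S6} concludes.

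\textit{Notations:} $|\cdot|$ is the Euclidean norm and $\underline x_i=[x_1,\dots,x_i]^\top$. The $\mathcal L_p$ norm on $[0,\infty)$ is $\|\cdot\|_p$, and that on an interval $I$ is $\|\cdot\|_{p,I}$. Throughout, $n\ge2$ and $p\in[1,\infty]$ are fixed so that
\[
m:=n-1-1/p>0 .
\]
This excludes only $n=2$, $p=1$. For the peak input, $p=\infty$ and $m=n-1$.

\section{System description and preliminaries}\label{S2}
\subsection{Problem formulation}
We study the system of \cite{TWL},
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dot x_i&=x_{i+1}+\phi_i^\top(\underline x_i)\theta(t),\qquad i=1,\dots,n-1,\\
\dot x_n&=b(t)u+\phi_n^\top(\underline x_n)\theta(t),
\end{aligned}\right.
\end{equation}
where the $\phi_i:\mathbb R^i\to\mathbb R^q$ are smooth with $\phi_i(0)=0$. The state $x=\underline x_n$ is measured exactly, and $x(0)\ne0$ is fixed.

\begin{assumption}\label{A1}
The signal $\theta$ is piecewise continuous, and $|\theta(t)-\ell_\theta|\le\delta_\theta$ for some center $\ell_\theta\in\mathbb R^q$ and radius $\delta_\theta\ge0$.
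\end{assumption}
\begin{assumption}\label{A2}
The gain $b$ is piecewise continuous and has a known sign, taken to be positive. There are constants, not necessarily known, with $0<\ell_b\le b(t)\le\bar b$.
\end{assumption}
\begin{assumption}[for the upper bounds]\label{A3}
There is a continuous function $c$ such that
\[
|\phi_i(\underline x_i)|\le c(x_1)\Big(|x_1|+\sum_{l=2}^{i}\big(|x_l|+|x_l|^{\frac{i-1}{l-1}}\big)\Big),\qquad i=1,\dots,n .
\]
\end{assumption}
\begin{assumption}[for the lower bounds]\label{A4}
We have $x_1(0)>0$. There are a unit vector $v\in\mathbb R^q$ and $c_1>0$ such that $\phi_1^\top(s)v\ge c_1s$ for $s\ge x_1(0)/2$, and $\phi_i^\top v\equiv0$ for $i\ge2$.
\end{assumption}

\begin{remark}
Assumptions~\ref{A1} and~\ref{A2} correspond to those of \cite{TWL}, except that $\bar b$ may be unknown. Assumption~\ref{A3} is additional. It leaves the growth in $x_1$ unrestricted and includes all linear regressors. The condition $\phi_i^\top v\equiv0$ holds when the first equation has a parameter of its own. The example of \cite{TWL} satisfies both Assumptions~\ref{A3} and~\ref{A4}.
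\end{remark}

Fix the regressors, $b(\cdot)$ and $x(0)$. A \emph{causal controller} is any map $\theta\mapsto u$ such that signals that agree on $[0,t)$ produce inputs that agree almost everywhere on $[0,t)$. This includes every well-posed dynamic, time-varying or switching feedback, and it allows direct measurement of $\theta(t)$. The controllers we construct measure only $x$.

A nondecreasing function $M:[1,\infty)\to(0,\infty)$ is \emph{attainable} if there are one causal controller and one constant $C$ such that, for every $\delta\ge1$ and every piecewise continuous $\theta$,
\begin{equation}\label{att}
\|\theta\|_\infty\le\delta\quad\Longrightarrow\quad \lim_{t\to\infty}x(t)=0\ \text{ and }\ \|u\|_p\le CM(\delta).
\end{equation}
The signals in \eqref{att} are those with center zero and radius $\delta$, and the controller is not told $\delta$. Our aim is to find all attainable $M$.

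We use the barrier function $N(s)=s/(1-|s|)$ on $(-1,1)$.
\begin{lemma}\label{L1}
Let $\zeta:[s_0,s_1)\to(-1,1)$ be locally absolutely continuous with $|\zeta(s_0)|\le1/2$, and let $F$ be continuous. Suppose that $\zeta\dot\zeta\le0$ at almost every time at which $|N(\zeta)|>F$. Then $|N(\zeta(t))|\le\max\{1,\sup_{[s_0,t]}F\}$.
\end{lemma}
\begin{proof}
Fix $t$ and call the right side $F_0$. We have $|N(\zeta(s_0))|\le F_0$, and $|\zeta|$ is nonincreasing on each subinterval of $[s_0,t]$ on which $|N(\zeta)|>F_0$. Hence $F_0$ is never exceeded.
\end{proof}

\subsection{Event-triggering mechanism}
As in \cite{Xing,TWL}, the designed input $u_e$ reaches the actuator through
\begin{equation}\label{trig}
u(t)=u_e(t_k)\ \text{ on }[t_k,t_{k+1}),\qquad t_{k+1}=\inf\{t>t_k:|u_e(t_k)-u_e(t)|\ge\gamma_u\},\qquad t_1=0 .
\end{equation}
Our $u_e$ is right-continuous, so $|u-u_e|\le\gamma_u$ at all times. The value $\gamma_u=0$ stands for continuous transmission, $u=u_e$. \emph{In all upper bounds, $\gamma_u\ge0$ is arbitrary if $p=\infty$, and $\gamma_u=0$ if $p<\infty$.}

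\section{Event-triggered controller design}\label{S3}
The controller works in stages $j=0,1,\dots$, which begin at times $0=s_0<s_1<\cdots$. Stage $j$ is specified by an estimate $\hat\delta_j$ and a burst length $T_j$. We first introduce a scaling, then design the feedback within a stage, and finally give two rules for choosing $(\hat\delta_j,T_j)$.

The following constants depend only on $n$:
\begin{equation}\label{const}
\begin{gathered}
k_1=8,\qquad k_i=8nk_{i-1}^2\quad(2\le i\le n),\\
\Psi=2\prod_{i=1}^{n-1}(1+k_i),\qquad Y=(1+k_{n-1})(1+\Psi),\qquad \eta=\frac1{1+\Psi}.
\end{gathered}
\end{equation}
The stage data are \emph{admissible with budget} $\bar\varepsilon$ if, over the stages considered,
\begin{equation}\label{adm}
\hat\delta_0\ge1,\qquad \hat\delta_{j+1}\ge Y\hat\delta_j,\qquad T_{j+1}\le T_j/2,\qquad
0<\varepsilon_j:=\Psi\hat\delta_jT_j\le1,\qquad \sum_j\varepsilon_j\le\bar\varepsilon .
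\end{equation}

\subsection{Scaling with a burst of bandwidth}
During stage $j$, put $r=T_j+t-s_j$ and define a bandwidth $h$, an envelope $\psi$ and an amplitude $a$ by
\begin{equation}\label{scal}
h=\hat\delta_j+\frac1r,\qquad \psi=1+\frac{\Psi T_j^2}{r^2},\qquad
\dot a=\hat\delta_j(\psi-2)a,\qquad a(s_j)=e^{\varepsilon_j}a(s_j^-),
\end{equation}
where $a(0^-)=|x(0)|$. Since $\hat\delta_j(\psi-1)=\varepsilon_jT_j/r^2\le1/r$, we have
\begin{equation}\label{rates}
|\dot h|\le h^2,\qquad|\dot\psi|\le2h\psi,\qquad|\dot a|\le ha .
\end{equation}
The integral of $\hat\delta_j(\psi-1)$ over the stage is at most $\varepsilon_j$. Hence, for $s\le t$ in stage $j$,
\begin{equation}\label{abound}
a(t)\le e\,a(s),\qquad a(t)\le\bar a\,e^{-\hat\delta_j(t-s_j)},\qquad\text{where }\bar a:=e^{2\bar\varepsilon}|x(0)| .
\end{equation}

Let $D_1=a$ and $D_i=a\hat\delta_jh^{i-2}$ for $2\le i\le n+1$. By \eqref{rates}, $|\dot D_i|\le nhD_i$. With $y_i=x_i/D_i$, define the coordinates and the new regressors
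\begin{equation}\label{coord}
\begin{aligned}
&z_1=\zeta_1=y_1, &&\omega_1=w_1=\phi_1/D_1,\\
&z_i=y_i+k_{i-1}z_{i-1},\quad\zeta_i=z_i/\psi,\qquad &&\omega_i=\phi_i/D_i+k_{i-1}\omega_{i-1},\quad w_i=\omega_i/\psi\qquad(2\le i\le n).
\end{aligned}
\end{equation}
All estimates in this section are for $\zeta$ in the cube $[-1,1]^n$. There,
\begin{equation}\label{ybound}
|y_1|\le1,\qquad|y_i|\le(1+k_{i-1})\psi\le Y\quad(2\le i\le n).
\end{equation}
Since $1\le\hat\delta_j\le h$, this gives $|x_l|\le YD_i$ for $l\le i$. For $2\le l\le i$ and $\rho=(i-1)/(l-1)\ge1$, it also gives
\[
|x_l|^\rho\le(Ya)^\rho(\hat\delta_j/h)^\rho h^{i-1}\le Y^\rho\bar a^{\rho-1}D_i .
\]
As $|x_1|\le\bar a$, Assumption~\ref{A3} yields a constant $c_*\ge1$, determined by $n$, $c(\cdot)$ and $\bar a$ alone, such that
\begin{equation}\label{cstar}
|w_i|\le|\omega_i|\le c_*,\qquad i=1,\dots,n .
\end{equation}

\subsection{Recursive design within a stage}
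\textit{Step 1}: From \eqref{sys}, \eqref{scal} and \eqref{coord},
\[
\dot z_1=\nu_1+\omega_1^\top\theta,\qquad\nu_1=\hat\delta_j\big(z_2-(k_1+\psi-2)z_1\big).
\]
Thus $|\nu_1|\le2k_1h\psi$. If $|z_1|\ge1-\eta$, then $\psi(1-|z_1|)\le1$ and $|z_1|\ge1/2$, so
\begin{equation}\label{step1}
\sgn(z_1)\nu_1\le\hat\delta_j\big(\psi(1-|z_1|)-6|z_1|\big)\le-\hat\delta_j .
\end{equation}

\textit{Step $i$ $(2\le i\le n-1)$}: Suppose that $\dot z_{i-1}=\nu_{i-1}+\omega_{i-1}^\top\theta$ with $|\nu_{i-1}|\le2k_{i-1}h\psi$. Then
\[
\dot z_i=\nu_i+\omega_i^\top\theta,\qquad\nu_i=h(z_{i+1}-k_iz_i)+\varrho_i,\qquad\varrho_i=-\frac{\dot D_i}{D_i}y_i+k_{i-1}\nu_{i-1}.
\]
By \eqref{const} and \eqref{ybound},
\begin{equation}\label{rho}
|\varrho_i|\le\big(n(1+k_{i-1})+2k_{i-1}^2\big)h\psi\le\tfrac14k_ih\psi .
\end{equation}
Hence $|\nu_i|\le2k_ih\psi$, which continues the recursion. If $|\zeta_i|\ge1/2$, then
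\begin{equation}\label{stepi}
\sgn(\zeta_i)\frac{\nu_i-\dot\psi\zeta_i}{\psi}\le h\Big(1-\frac{k_i}2+\frac{k_i}4+2\Big)\le-h\le-\hat\delta_j .
\end{equation}
Put $\mu_1=\nu_1$ and $\mu_i=(\nu_i-\dot\psi\zeta_i)/\psi$. These signals are computable from the measured state. By \eqref{step1} and \eqref{stepi}, for $1\le i\le n-1$,
\begin{equation}\label{layer}
\dot\zeta_i=\mu_i+w_i^\top\theta,\qquad\sgn(\zeta_i)\mu_i\le-\hat\delta_j\quad\text{whenever }|\zeta_i|\ge1-\eta .
\end{equation}

\textit{Step $n$}: Define $\varrho_n$ by the same formula, so that \eqref{rho} holds for $i=n$. Then $\dot z_n=hbu/D_{n+1}+\varrho_n+\omega_n^\top\theta$. We choose
\begin{equation}\label{ue}
u_e=-D_{n+1}N(\zeta_n)=-a\hat\delta_jh^{n-1}N(\zeta_n),
\end{equation}
which gives
\begin{equation}\label{stepn}
\frac{\psi}{hb}\dot\zeta_n=-N(\zeta_n)+\frac{u-u_e}{D_{n+1}}+\frac{\varrho_n-\dot\psi\zeta_n+\omega_n^\top\theta}{hb}.
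\end{equation}
The stage ends at the first time $s_{j+1}$, if there is one, at which
\begin{equation}\label{end}
\max_{1\le i\le n-1}|\zeta_i|=1 .
\end{equation}

\subsection{Update rules}
\textit{Rule 1 (radius known, center unknown).} The controller knows the regressors, $c(\cdot)$ and a number $\bar\delta\ge\delta_\theta$. Take $\bar\varepsilon=q+1$, the corresponding $c_*$, and $K=\max\{Y,2q+2\}$. Starting from $\hat\ell_0=0$, set
\begin{equation}\label{rule1}
R_j=1+\bar\delta+|\hat\ell_j|,\qquad\hat\delta_j=Kc_*R_j,\qquad T_j=\frac1{\Psi\hat\delta_j},
\end{equation}
so that $\varepsilon_j=1$. When stage $j-1$ ends, let $i$ be the least index attaining \eqref{end}. Let $s'$ be the last time in that stage at which $|\zeta_i|=1-\eta$. With integrals taken over $[s',s_j]$, record
\begin{equation}\label{wit}
g_j=\frac{\int w_i\,dt}{\int|w_i|\,dt},\qquad o_j=\frac{\zeta_i(s_j^-)-\zeta_i(s')-\int\mu_i\,dt}{\int|w_i|\,dt}.
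\end{equation}
Then $\hat\ell_j$ is the point of least norm in $\{\ell\in\mathbb R^q:|g_l^\top\ell-o_l|\le\bar\delta,\ l=1,\dots,j\}$.

\medskip
\textit{Rule 2 (radius and center unknown).} Let $M:[1,\infty)\to(0,\infty)$ be nondecreasing, with
\begin{equation}\label{test}
\int_1^\infty\Big(\frac{\delta}{M(\delta)}\Big)^{1/m}d\delta<\infty .
\end{equation}
Put $\beta_j=Y^j\big(Y^j/M(Y^j)\big)^{1/m}$. For $j\ge1$, the part of the integral over $[Y^j/2,Y^j]$ is at least $2^{-1-1/m}\beta_j$, so $\sum\beta_j<\infty$. Define
\begin{equation}\label{rule2}
\tilde\beta_j=\sum_{l\ge0}2^{-|j-l|}\beta_l,\qquad
\varepsilon_j=\frac{\tilde\beta_j}{\sum_{l\ge0}\tilde\beta_l},\qquad
\hat\delta_j=Y^j,\qquad T_j=\frac{\varepsilon_j}{\Psi Y^j}.
\end{equation}
Here $\tilde\beta_j\ge\beta_j$, $\sum\tilde\beta_j\le3\sum\beta_j$, and $1/2\le\varepsilon_{j+1}/\varepsilon_j\le2$. Hence these data are admissible with budget $1$. Rule 2 uses no information about the regressors.

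\section{Stability and performance analysis}\label{S4}
\subsection{Upper bounds}
\begin{lemma}\label{L2}
Let Assumptions~\ref{A1}--\ref{A3} hold and let $\delta\ge\|\theta\|_\infty$. Suppose that stage $j$ is reached and that the data of stages $0,\dots,j$ are admissible with budget $\bar\varepsilon$.
\begin{itemize}
\item[(a)] At time $s_j$, $|\zeta_1|\le e^{-\varepsilon_j}$ and $|\zeta_i|\le1/2$ for $i\ge2$. The solution exists, with $\zeta\in[-1,1]^n$, until the stage ends, and for all time if it does not end. Each bounded part of the stage contains finitely many events.
\item[(b)] If $\hat\delta_j>c_*\delta$, the stage does not end.
\item[(c)] If the stage does not end, then $x\to0$ exponentially and
\begin{equation}\label{cost}
\|u\|_p\le4\gamma_u+C(\hat\delta_j+\delta)T_j^{-m},
\end{equation}
where $C$ depends only on $n$, $p$, $\ell_b$, $c(\cdot)$ and $\bar a$.
\end{itemize}
\end{lemma}
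\begin{proof}
(a) We use induction on $j$. At $t=0$ we have $D_i\ge e^{\varepsilon_0}|x(0)|$. At a later update, $a$ is multiplied by $e^{\varepsilon_j}$, the estimate is multiplied by at least $Y$, and $h$ does not decrease. Moreover, \eqref{ybound} holds just before the update. In both cases, $|y_1(s_j)|\le e^{-\varepsilon_j}$ and $|y_i(s_j)|\le1$ for all $i$. Therefore $|z_i(s_j)|\le\prod_{l<i}(1+k_l)\le\Psi/2$, while $\psi(s_j)=1+\Psi$. This proves the initial bounds.

As long as the stage lasts and $|\zeta_n|<1$, the last two terms of \eqref{stepn} are together bounded by
\[
F=\frac{\gamma_u}{D_{n+1}}+\frac1{\ell_b}\Big(k_n(1+\Psi)+\frac{c_*\delta}{h}\Big).
\]
Lemma~\ref{L1} gives
\begin{equation}\label{Nb}
|N(\zeta_n(t))|\le\max\Big\{1,\sup_{[s_j,t]}F\Big\}.
\end{equation}
On a bounded part of the stage, $\zeta_n$ thus stays in a compact subset of $(-1,1)$. There $x$, $u$ and $\dot x$ are bounded, and $u_e$ is Lipschitz. If $\gamma_u>0$, then $u_e$ changes by $\gamma_u$ between consecutive events of the stage, so events cannot accumulate. The solution therefore continues until \eqref{end} occurs.

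(b) Suppose that $|\zeta_i|$ reaches $1$ for some $i<n$. Just before that time, \eqref{cstar} and \eqref{layer} give $d|\zeta_i|/dt\le-\hat\delta_j+c_*\delta<0$, a contradiction.

(c) Consider a stage $l\le j$. Since $h$ decreases, \eqref{abound} gives $D_{n+1}(t)\le eD_{n+1}(s)$ for $s\le t$ in that stage. From \eqref{ue}, \eqref{Nb} and $e+1<4$,
\[
|u|\le4\gamma_u+CU,\qquad U=\hat\delta_l\big(h^{n-1}+\delta h^{n-2}\big)e^{-\hat\delta_l(t-s_l)} .
\]
We have $h=\hat\delta_l+1/r\le2/T_l$, since $\hat\delta_l\le1/T_l$. Since $m>0$, the $\mathcal L_p$ norm of $r^{1-n}$ over $r\ge T_l$ is at most $CT_l^{-m}$. Thus the $\mathcal L_p$ norm of $U$ over the stage is at most
\[
C\hat\delta_l\big(\hat\delta_l^{\,m}+T_l^{-m}\big)+C\delta\,T_l^{2-n}\hat\delta_l^{\,1-1/p}\le C(\hat\delta_l+\delta)T_l^{-m}.
\]
By \eqref{adm}, $\hat\delta_l\le\hat\delta_j$ and $T_l\ge2^{j-l}T_j$. Summing over $l\le j$ proves \eqref{cost}. Finally, $|x_i|\le YD_i$ in stage $j$, and $D_i$ decays exponentially by \eqref{abound}.
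\end{proof}

\begin{theorem}[known radius]\label{T1}
Let Assumptions~\ref{A1}--\ref{A3} hold with $\delta_\theta\le\bar\delta$. Under \eqref{trig}, \eqref{ue} and Rule 1, there are at most $q$ updates, there is no Zeno behavior, $x\to0$ exponentially, and
\[
\|u\|_p\le4\gamma_u+C\big(1+|\ell_\theta|+\bar\delta\big)^{m+1}.
\]
The constant $C$ depends only on $n$, $p$, $q$, $\ell_b$, $c(\cdot)$ and $|x(0)|$.
\end{theorem}
\begin{proof}
Let $1\le j\le q+1$, and suppose that stages $0,\dots,j-1$ had admissible data and have ended. By Lemma~\ref{L2}(a), each $|\zeta_i|$ starts stage $j-1$ at or below $1/2$, so the time $s'$ in Rule 1 exists. Integrating \eqref{layer} over $[s',s_j]$ gives
\[
\Big|\int w_i^\top\theta\,dt\Big|\ge\eta+\hat\delta_{j-1}(s_j-s').
\]
Hence $0<\int|w_i|\,dt\le c_*(s_j-s')$. The numerator of $o_j$ is $\int w_i^\top\theta\,dt$, and so
\begin{equation}\label{wprop}
|g_j|\le1,\qquad|g_j^\top\ell_\theta-o_j|\le\bar\delta,\qquad|o_j|\ge\hat\delta_{j-1}/c_*=KR_{j-1}.
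\end{equation}
The closed convex set defining $\hat\ell_j$ therefore contains $\ell_\theta$. Thus $\hat\ell_j$ exists and $|\hat\ell_j|\le|\ell_\theta|$. Also $R_j\ge|g_j^\top\hat\ell_j|+\bar\delta\ge|o_j|\ge KR_{j-1}$. By induction, all stages up to the $q$th that are reached have admissible data.

Suppose that stage $q$ ends. The $(q+1)\times(q+1)$ matrix with entries
\[
Q_{jl}=g_j^\top(\hat\ell_l-\hat\ell_{l-1}),\qquad1\le j,l\le q+1,
\]
has rank at most $q$. By \eqref{wprop},
\[
|Q_{jj}|\ge|o_j|-\bar\delta-|\hat\ell_{j-1}|\ge(K-1)R_{j-1}.
\]
For $l<j$, we have $|Q_{jl}|\le|\hat\ell_l|+|\hat\ell_{l-1}|\le2R_{j-1}$. For $l>j$, both $\hat\ell_l$ and $\hat\ell_{l-1}$ satisfy the $j$th constraint, so $|Q_{jl}|\le2\bar\delta\le2R_{j-1}$. Since $K-1>2q$, the matrix is strictly diagonally dominant and hence invertible, a contradiction.

Thus some stage $j\le q$ does not end. In that stage, $T_j^{-1}=\Psi\hat\delta_j$ and $\hat\delta_j\le Kc_*(1+|\ell_\theta|+\bar\delta)$. Apply Lemma~\ref{L2} with $\delta=|\ell_\theta|+\bar\delta$.
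\end{proof}

\begin{theorem}[unknown radius]\label{T2}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $M$ be positive and nondecreasing and satisfy \eqref{test}. Under \eqref{trig}, \eqref{ue} and Rule 2, there are finitely many updates, there is no Zeno behavior, $|x_1(t)|\le e^2|x(0)|$, and $x\to0$ exponentially. For every $\delta\ge\max\{1,\|\theta\|_\infty\}$,
\[
\|u\|_p\le4\gamma_u+CM(\delta).
\]
The constant $C$ depends only on $n$, $p$, $M$, $\ell_b$, $c(\cdot)$ and $|x(0)|$.
\end{theorem}
\begin{proof}
Choose $l\ge0$ with $Y^l\le\delta<Y^{l+1}$. Let $l_*$ be the least integer with $Y^{l_*-1}\ge c_*$; it does not depend on $\theta$ or $\delta$. For $J=l+l_*$ we have $\hat\delta_J>c_*\delta$, so by Lemma~\ref{L2}(b) some stage $j\le J$ does not end. The qualitative claims follow from Lemma~\ref{L2} and $|x_1|\le a\le\bar a$.

The right side of \eqref{cost} increases with $j$. Moreover, $\delta\le\hat\delta_J$ and $\tilde\beta_J\ge2^{-l_*}\beta_l$. Therefore
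\[
(\hat\delta_j+\delta)T_j^{-m}\le2\Psi^mY^{J(m+1)}\varepsilon_J^{-m}\le CY^{l(m+1)}\beta_l^{-m}=CM(Y^l)\le CM(\delta).\qedhere
\]
\end{proof}

\begin{remark}
Absence of Zeno behavior means here that bounded intervals contain finitely many events. If $\gamma_u>0$, $x\to0$ and the events never stop, no controller has a uniform dwell time under \eqref{trig}. Indeed, one of any two consecutive held values has modulus at least $\gamma_u/2$. For large $t$, that value moves $x_n$ in one direction at a speed of at least $\ell_b\gamma_u/4$, so its holding time must tend to zero.
\end{remark}

\subsection{Lower bounds}
Under Assumptions~\ref{A2} and~\ref{A4}, define $\kappa$ and $B$, and fix $\delta_*\ge1$, so that
\begin{equation}\label{B}
\kappa=\frac{2n}{c_1},\qquad B^m=\frac{4\bar b\,\kappa^{m+1}}{x_1(0)},\qquad
\sum_{i=2}^n|x_i(0)|(c_1\delta_*)^{1-i}\le\frac{x_1(0)}4 .
\end{equation}
We say that an input \emph{halves} $x_1$ if $x_1$ reaches $x_1(0)/2$ at some time. Every regulating input does so. The next lemma constructs a rising staircase of parameter values and bounds from below the effort spent on its steps.

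\begin{lemma}\label{L3}
Let Assumptions~\ref{A2} and~\ref{A4} hold. Let $\delta_*\le d_1<\dots<d_L$, and let $\tau_1,\dots,\tau_L>0$ satisfy $\sum_{l>j}\tau_l\le\tau_j$ for all $j$. Put $S=\sum_jd_j\tau_j$. Then $[0,\infty)$ can be divided into consecutive intervals $I_1,\dots,I_L$ with the following property. If $\theta=d_jv$ on $I_j$ for each $j$, every input that halves $x_1$ satisfies
\begin{equation}\label{dual}
\sum_{j=1}^L\tau_j^{m+1}\|u\|_{p,I_j}\ge\frac{S^{m+1}}{B^m}.
\end{equation}
\end{lemma}
\begin{proof}
Let $S_j=\sum_{l\ge j}d_l\tau_l$ and $S_{L+1}=0$. Define a continuous decreasing function $\sigma$, and with it the intervals, by
\[
\sigma(0)=S,\qquad\dot\sigma=-\frac{c_1d_j}{n}\sigma\quad\text{on }I_j=\{t:S_{j+1}<\sigma(t)\le S_j\}.
\]
The last interval is unbounded. Put $\lambda=c_1d_j$ on $I_j$, and
\[
E(t)=\exp\Big(-\int_0^t\lambda\Big)=\Big(\frac{\sigma(t)}S\Big)^n .
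\]

Until the first time $t^*$ at which $x_1=x_1(0)/2$, Assumption~\ref{A4} gives $\dot x_1\ge\lambda x_1+x_2$. Integrating $d(Ex_1)/dt\ge Ex_2$ over $[0,t^*]$ and using $E\le1$, we obtain
\begin{equation}\label{half}
\int_0^\infty E|x_2|\,dt\ge\frac{x_1(0)}2 .
\end{equation}
Here $x_2$ is defined for all $t$, because the parameter does not enter the other equations:
\[
x_2(t)=\sum_{i=2}^nx_i(0)\frac{t^{i-2}}{(i-2)!}+\int_0^t\frac{(t-s)^{n-2}}{(n-2)!}b(s)u(s)\,ds .
\]
Since $E(t)\le e^{-c_1\delta_*t}$, the first sum contributes at most $x_1(0)/4$ to \eqref{half}, by \eqref{B}. Interchanging the remaining integrals gives
\begin{equation}\label{quarter}
\frac{x_1(0)}4\le\bar b\int_0^\infty|u(s)|W(s)\,ds,\qquad W(s)=\int_s^\infty E(t)(t-s)^{n-2}dt .
\end{equation}

It remains to estimate $W$. We have $\int_{I_j}\sigma\,dt=n(S_j-S_{j+1})/(c_1d_j)=\kappa\tau_j/2$. For $s\in I_j$ and $t\ge s$, the monotonicity of $\sigma$ and the hypothesis on the $\tau_l$ imply
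\[
(t-s)\sigma(t)\le\int_s^\infty\sigma\le\kappa\tau_j .
\]
Consequently,
\[
W(s)=S^{-n}\int_s^\infty\sigma(t)^2\big[(t-s)\sigma(t)\big]^{n-2}dt\le S^{-n}(\kappa\tau_j)^{n-1}\sigma(s).
\]
Let $p'$ be conjugate to $p$. From $\sigma\le S$ and $\int_{I_j}\sigma\le\kappa\tau_j$ we get $\|\sigma\|_{p',I_j}\le S^{1/p}(\kappa\tau_j)^{1-1/p}$. As $m+1=n-1/p$, it follows that
\[
\|W\|_{p',I_j}\le(\kappa\tau_j/S)^{m+1}.
\]
H\"older's inequality on each $I_j$ turns \eqref{quarter} into \eqref{dual}.
\end{proof}

\begin{theorem}\label{T3}
Let Assumptions~\ref{A2} and~\ref{A4} hold.
\begin{itemize}
\item[(a)] For the constant parameter $\theta=\delta v$ with $\delta\ge\delta_*$, every input that halves $x_1$ satisfies $\|u\|_p\ge\delta^{m+1}/B^m$.
\item[(b)] Let $M:[1,\infty)\to(0,\infty)$ be nondecreasing. Suppose that, for every $\delta\ge1$ and every piecewise constant $\theta$ with $\|\theta\|_\infty\le\delta$, one causal controller halves $x_1$ with $\|u\|_p\le M(\delta)$. Then
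\begin{equation}\label{kraft}
\int_{\delta_*}^\infty\Big(\frac{\delta}{M(\delta)}\Big)^{1/m}d\delta\le2^{1+1/m}B .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{L3} with $L=1$.

For (b), fix an integer $H\ge1$. For $0\le k<H$, put $d_k=2^k\delta_*$ and $\tau_k=(d_k/M(d_k))^{1/m}$. Scan these indices downward, and keep $k$ if $\tau_k$ is at least the sum of the $\tau_l$ already kept. Let $\mathcal J$ be the set of kept indices. It satisfies the hypothesis of Lemma~\ref{L3}. Apply the resulting staircase $\theta$, and denote by $I_k$ the interval on which $\theta=d_kv$.

Up to the end of $I_k$, this signal agrees with one that stays at $d_kv$ forever after, and the latter has supremum norm $d_k$. Causality therefore gives $\|u\|_{p,I_k}\le M(d_k)$. Since $\tau_k^{m+1}M(d_k)=d_k\tau_k$, inequality \eqref{dual} yields $S\ge S^{m+1}/B^m$. That is,
\[
S=\sum_{k\in\mathcal J}d_k\tau_k\le B .
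\]
Every index $k$, kept or not, satisfies $\tau_k\le\sum_{l\in\mathcal J,\,l\ge k}\tau_l$. Hence
\begin{equation}\label{dyadic}
\sum_{k=0}^{H-1}d_k\tau_k\le\sum_{l\in\mathcal J}\tau_l\sum_{k\le l}d_k\le2B .
\end{equation}
Because $M$ is nondecreasing, the part of the integral in \eqref{kraft} over $[d_k,2d_k]$ is at most $2^{1/m}d_k\tau_k$. Letting $H\to\infty$ completes the proof.
\end{proof}

Combining Theorem~\ref{T2} with Theorem~\ref{T3}(b), applied to $CM$, gives the main result.

\begin{corollary}\label{cor}
Let $n\ge2$ and $m=n-1-1/p>0$, and let Assumptions~\ref{A1}--\ref{A4} hold. A nondecreasing function $M:[1,\infty)\to(0,\infty)$ is attainable if and only if it satisfies \eqref{test}. In particular, for $\alpha\ge0$,
\[
M(\delta)=\delta^{m+1}(1+\log\delta)^{\alpha}\quad\text{is attainable if and only if}\quad\alpha>m .
\]
By Theorems~\ref{T1} and~\ref{T3}(a), the optimal order is $\delta^{m+1}$ when the controller is told the radius.
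\end{corollary}

\begin{remark}
The logarithmic loss occurs at many radii. By \eqref{dyadic}, at least half of the first $H$ dyadic levels satisfy $d_k\tau_k\le4B/H$, which means $M(d_k)\ge(H/(4B))^md_k^{m+1}$. Since only halving is required, Theorem~\ref{T3} also applies to practical regulation schemes such as \cite{DADS} when their residual level is below $x_1(0)/2$.
\end{remark}

\begin{remark}
The staircase in Theorem~\ref{T3}(b) depends on $M$ but not on the controller, and \eqref{dual} is linear in the norms of $u$. Taking expectations shows that \eqref{kraft} also holds for randomized causal controllers that halve $x_1$ almost surely and satisfy $\mathbb E\|u\|_p\le M(\delta)$.
\end{remark}

\section{Examples}\label{S5}
\subsection{A second-order benchmark}
The plant used in \cite{TWL} is
\[
\dot x_1=x_2+\theta(t)x_1^2,\qquad\dot x_2=b(t)u,\qquad x(0)=[1,-4]^\top .
\]
Assumption~\ref{A3} holds with $c(x_1)=|x_1|$, and Assumption~\ref{A4} holds with $v=1$ and $c_1=1/2$. For any gain satisfying Assumption~\ref{A2}, Section~\ref{S4} gives the following orders as $\delta\to\infty$, for every $\epsilon>0$.
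\begin{center}
\begin{tabular}{lccc}
\hline
 & radius known & \multicolumn{2}{c}{radius unknown}\\
 & optimal & not attainable & attainable\\
\hline
peak $\|u\|_\infty$ & $\delta^2$ & $\delta^2\log\delta$ & $\delta^2(\log\delta)^{1+\epsilon}$\\
energy $\int_0^\infty u^2dt$ & $\delta^3$ & $\delta^3\log\delta$ & $\delta^3(\log\delta)^{1+\epsilon}$\\
\hline
\end{tabular}
\end{center}
Here $\Psi=18$ and $Y=171$, and the controller of Theorem~\ref{T2} reads
\[
u_e=-a\hat\delta_jh\,N\Big(\frac{x_2+8\hat\delta_jx_1}{a\hat\delta_j\psi}\Big),\qquad\hat\delta_j=171^j ,
\]
with an update whenever $|x_1|$ reaches $a$. The constants were chosen for ease of proof and have not been optimized.

\subsection{A plant without the growth condition}
The last result shows that Assumption~\ref{A3} cannot simply be omitted. Consider
\begin{equation}\label{ex2}
\dot x_1=x_2+\theta_1(t)x_1,\qquad\dot x_2=u+\theta_2(t)\varphi(x_2),\qquad x(0)=[1,0]^\top ,
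\end{equation}
with continuous transmission.

\begin{proposition}\label{P1}
For every nondecreasing $G:[1,\infty)\to[1,\infty)$, there is a smooth $\varphi$ with $\varphi(0)=0$ for which the following hold.
\begin{itemize}
\item[(a)] For each $\delta\ge1$, a state feedback that depends on $\delta$ regulates \eqref{ex2} with $\|u\|_\infty\le\varphi(\delta+3)/G(\delta)$ whenever $\|\theta\|_\infty\le\delta$.
\item[(b)] If one causal controller regulates \eqref{ex2} for all bounded piecewise continuous $\theta$, then its worst-case peak over $\|\theta\|_\infty\le\delta$ is at least $\varphi(\delta+3)$ for all sufficiently large $\delta$.
\end{itemize}
\end{proposition}
\begin{proof}
Take a smooth nondecreasing $\chi$ on $[0,\infty)$ that vanishes near $0$ and satisfies $\chi(s)\ge\log(3s^3G(s))$ for $s\ge1$. Set $\varphi(s)=\exp(\int_0^{|s|}\chi)-1$. This function is smooth, even and nondecreasing in $|s|$. For $s\ge3$,
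\begin{equation}\label{phi}
\varphi(s)\ge1,\qquad\varphi(s+1)\ge3s^3G(s)\varphi(s).
\end{equation}

(a) Put $s=\delta+2$, $\mu=(\delta+1)s$ and $\xi=x_2+(\delta+1)x_1$. Apply $u=-N(\zeta)$, where $\zeta=e^{\mu t}\xi-(\delta+1)$ starts at zero. While $|\zeta|<1$,
\[
0<\xi<se^{-\mu t},\qquad\dot x_1=-(\delta+1-\theta_1)x_1+\xi .
\]
Hence $0<x_1\le1+s/\mu=s/(\delta+1)$, which gives $|x_2|\le s$ and $|\dot x_1|\le2s$. In
\[
e^{-\mu t}\dot\zeta=-N(\zeta)+\theta_2\varphi(x_2)+(\delta+1)\dot x_1+\mu\xi ,
\]
the last three terms total at most $\delta\varphi(s)+2s^2+s^3\le3s^3\varphi(s)$ in modulus. By Lemma~\ref{L1}, the solution is global and $\|u\|_\infty\le3s^3\varphi(s)$. By \eqref{phi}, this is at most $\varphi(\delta+3)/G(\delta)$. Since $\xi\to0$ and $\delta+1-\theta_1\ge1$, we have $x\to0$.

(b) Let $M(\delta)$ be the worst-case peak. We may assume $M(1)<\infty$. Apply $\theta=[1,0]^\top$ on $[0,t_0)$, where $t_0>0$ and $M(1)t_0\le1/2$. Then $|x_2|\le1/2$ on $[0,t_0]$, so $X:=x_1(t_0)>1$. From $t_0$ on, apply $\theta=[\delta-1,-1]^\top$, with $\delta\ge2$ so large that $(\delta-1)X>\delta+3$. This signal has norm at most $\delta$, and by causality $X$ does not depend on $\delta$.

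We have $\dot x_1(t_0^+)>0$ and $x_1\to0$, so $\dot x_1$ has a first zero after $t_0$. At that time $x_2=-(\delta-1)x_1<-(\delta+3)$. If $M(\delta)<\varphi(\delta+3)$, then $\dot x_2=u-\varphi(x_2)<0$ almost everywhere on the set where $x_2\le-(\delta+3)$. Thus $x_2$ could not tend to zero.
\end{proof}

\section{Concluding remarks}\label{S6}
The two quantities estimated in \cite{TWL} have different costs. Under Assumptions~\ref{A1}--\ref{A4} and for $n\ge2$, an unknown center increases the worst-case peak input by at most a constant factor, because it can cause at most $q$ updates. An unknown radius can cause an update at every scale. The overshoots must then be summable, which leads to the integral test \eqref{test} and to the critical factor $(\log\delta)^{n-1}$. The upper bounds assume exact state measurement and no additive disturbance. It remains open to find the best constant in \eqref{kraft}, and to extend the converse to plants in which the destabilizing parameter also enters the other equations.

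\end{document}
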